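\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{proposition}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{rem}{Remark}

\title{A short proof of identifiability for nonnegative matrix factorization with side information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mei, De Castro, Goude, Aza\"is and H\'ebrail showed that a nonnegative matrix factorization (NMF) with linear side information is unique when one factor is strongly boundary close and the other is separable. Their proof rests on a theorem of Laurberg et al.\ about nested simplicial cones. We prove both uniqueness results from the definitions, without cones, duality or induction. Once the columns shared by two factorizations are set aside, one rank inequality shows that no column is left. The same lines work under a strictly weaker hypothesis. We also give short direct proofs of the convergence results of Mei et al.\ for the Gauss--Seidel and HALSX algorithms.
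\end{abstract}

\section{Introduction}

The factors of an NMF can be interpreted only if the data determine them. Mei et al.~\cite{mei} studied this question for factors that depend on observed features, called side information. Their main theorem \cite[Theorem~3]{mei} is a sufficient condition for identifiability. Its proof is a brief reduction to a uniqueness theorem of Laurberg et al.~\cite{laurberg}, which carries all of the difficulty.

In this note, we replace the whole argument, including the cited theorem, with one count. Suppose that two factorizations differ in $p\geq1$ columns. On a suitable set of rows, the $p$ true columns have rank at least $p-1$. Yet they are combinations of the $p$ competing columns, two of which vanish on those rows. This is impossible.

The remainder of this section fixes the model and reviews earlier proofs. Section~\ref{sec:ident} proves the main theorem. Section~\ref{sec:algo}, which is independent of it, proves the convergence results \cite[Theorem~4 and Proposition~7]{mei}. None of our proofs relies on a cited result.

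\subsection{Model definition}

An NMF of size $k$ of a matrix $V^\ast\in\R_+^{n_1\times n_2}$ is a pair $(F,G)$ with
\[
V^\ast=FG^T,\qquad F\in\R_+^{n_1\times k},\quad G\in\R_+^{n_2\times k}.
\]
In the model with linear row features, a matrix $X\in\R^{n_1\times d}$ is given and $F=XB$ for some $B\in\R^{d\times k}$. The matrices $F,G,X,B$ are written $\mathbf F_r,\mathbf F_c,\mathbf X_r,\mathbf B_r$ in \cite{mei}. As in the identifiability theorem there, $V^\ast$ is fully observed.

A pair equals $(F,G)$ \emph{up to permutation and scaling} if it has the form $(FPD,\,GPD^{-1})$, where $P$ is a permutation matrix and $D$ is diagonal with positive diagonal entries.

We write $f_j$ for the $j$-th column of $F$, and likewise for other matrices. The submatrix of $M$ with rows in $I$ and columns in $J$ is $M[I,J]$, and a colon stands for all rows or all columns. The zero set of $f_j$ is
\[
Z_j=\{s: F_{sj}=0\}.
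\]

\subsection{Prior works}

Donoho and Stodden \cite{donoho} introduced separability and the description of NMF by simplicial cones. Laurberg et al.~\cite{laurberg} introduced strong boundary closeness, and Theorem~\ref{th:nmf} below is theirs. They first express uniqueness in terms of the simplicial cones lying between the cone of one factor and the dual cone of the other. They then determine the generators of such a cone one at a time, by induction on the dimension.

Gillis and Rajk\'o \cite[Theorem~6]{gillis} identify a single column without cones. They show that if $\rank V^\ast=k$, if $G$ has a row that is a positive multiple of the $i$-th unit vector, and if $\rank F[Z_i,:]=k-1$, then $f_i$ occurs, up to scaling, in every NMF of size $k$. Strong boundary closeness guarantees this rank condition only for the first column. A separate result \cite[Theorem~8]{gillis} serves to apply such criteria to several columns in turn.

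The two elementary observations in our proof come from these works: a column with a large zero set leaves room for only one generator \cite{laurberg,gillis}, and boundary closeness prevents one column from contributing to another \cite{laurberg}. Our contribution is to apply the second observation first, directly to the competing factor and to all shared columns at once. The first observation is then needed only once, and the surrounding apparatus is not needed at all (Table~\ref{tab}).

\begin{table}[ht]
\centering
\caption{Steps in the proof of identifiability.\label{tab}}
\small
\begin{tabular}{p{3.2cm}p{5.2cm}p{4.8cm}}
\toprule
 & Proof in \cite{laurberg,mei} & This note\\
\midrule
Competing factor & A simplicial cone, after a change of basis & Used as it is\\
Separability & Determines a dual cone & Makes each $f_j$ proportional to a column of $V^\ast$\\
Reaching all columns & Induction on the dimension & One rank inequality\\
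Last step & Criterion relating unique cones to unique factors & Cancel the factor $F$\\
\bottomrule
\end{tabular}
\end{table}

For convergence, Mei et al.\ prove a lemma on step lengths and refer to Grippo and Sciandrone \cite{grippo} for the rest of the argument. We keep the classical plan of following a limit point through one sweep and testing the objective on a shortened step; see \cite{bertsekas,grippo,tseng} and \cite[Theorem~2]{razaviyayn}. The gain here is more modest. One bounded auxiliary sequence replaces the extraction of a limiting direction and of a segment on which the objective is constant.

\section{Identifiability of nonnegative matrix factorization with side information}\label{sec:ident}

\subsection{Identifiability of NMF}

We begin with the two hypotheses.

\begin{definition}[Separability]
A matrix $G\in\R_+^{n_2\times k}$ is \emph{separable} if, for each $j\leq k$, some row of $G$ is a positive multiple of the $j$-th unit vector.
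\end{definition}

\begin{definition}[Strong boundary closeness]
A matrix $F\in\R_+^{n_1\times k}$ is \emph{strongly boundary close} if its columns can be numbered so that
\begin{enumerate}
\item[(B1)] for $l\neq j$, the column $f_l$ is not identically zero on $Z_j$;
\item[(B2)] for $i<k$, the restrictions of $f_{i+1},\dots,f_k$ to $Z_i$ are linearly independent.
\end{enumerate}
\end{definition}

In \cite[Definition~2]{mei}, the second condition asks for $k-i$ rows in $Z_i$ whose last $k-i$ entries form an invertible matrix. This is (B2), because row rank equals column rank. The further requirement that each row of this matrix have a positive sum is then automatic.

\begin{theo}[\cite{laurberg}]\label{th:nmf}
Let $F$ be strongly boundary close and of rank $k$, and let $G$ be separable. Then every NMF $(W,H)$ of size $k$ of $FG^T$ equals $(F,G)$ up to permutation and scaling.
\end{theo}

\begin{proof}
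Let $J$ be the set of indices $j$ for which $f_j$ is not a positive multiple of a column of $W$. No two columns of $F$ are proportional, so after permuting and scaling $(W,H)$ we may assume that $w_l=f_l$ for all $l\notin J$.

By separability, each $f_j$ is a positive multiple of a column of $FG^T=WH^T$. Hence $f_j=\sum_l q_{lj}w_l$ with all $q_{lj}\geq0$. Nonnegative terms cannot cancel, so
\begin{equation}\label{eq:zero}
q_{lj}>0\quad\Longrightarrow\quad w_l\text{ vanishes on }Z_j.
\end{equation}
By (B1), this forces $q_{lj}=0$ for $l\notin J$ and $j\in J$. In other words,
\begin{equation}\label{eq:block}
F[:,J]=W[:,J]\;Q[J,J].
\end{equation}

Suppose that $J\neq\varnothing$, and let $i=\min J$. Since $f_i\neq0$ and $i\in J$, at least two of the coefficients $q_{li}$ are positive. By \eqref{eq:zero}, at least two columns of $W[Z_i,J]$ are zero. Now (B2) and \eqref{eq:block} give
\begin{equation}\label{eq:count}
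|J|-1\;\leq\;\rank F[Z_i,J]\;\leq\;\rank W[Z_i,J]\;\leq\;|J|-2,
\end{equation}
a contradiction. Thus $W=F$, and $H=G$ because $F$ has rank $k$.
\end{proof}

\subsection{Identifiability with side information}

Let $X\in\R^{n_1\times d}$ have full column rank, so that $X^TX$ is invertible. The factorization $V^\ast=XBG^T$ is called \emph{unique} if every pair $(\tilde B,\tilde G)\in\R^{d\times k}\times\R^{n_2\times k}$ with
\[
X\tilde B\geq0,\qquad \tilde G\geq0,\qquad V^\ast=X\tilde B\tilde G^T
\]
equals $(B,G)$ up to permutation and scaling. Following \cite{mei}, put
\begin{align*}
\mathcal E&=\{M\in\R_+^{n_1\times k}: M\text{ is strongly boundary close}\},\\
\mathcal F(X)&=\{M\in\R_+^{n_1\times k}:\rank M=k,\ \spn(M)\subseteq\spn(X)\},
\end{align*}
where $\spn$ denotes the column space. We can now state the main theorem.

\begin{theo}[{\cite[Theorem~3]{mei}}]\label{th:main}
Let $B=(X^TX)^{-1}X^TM$ for some $M\in\mathcal E\cap\mathcal F(X)$, and let $G$ be separable. Then the factorization $V^\ast=XBG^T$ is unique.
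\end{theo}

\begin{proof}
The matrix $X(X^TX)^{-1}X^T$ fixes every vector of $\spn(X)$, so $XB=M$. For a pair $(\tilde B,\tilde G)$ as above, Theorem~\ref{th:nmf} with $F=M$ gives $X\tilde B=XBPD$ and $\tilde G=GPD^{-1}$. Cancelling $X$ yields $\tilde B=BPD$.
\end{proof}

\begin{rem}
Let $\rank_+$ denote the nonnegative rank, that is, the least size of an NMF. Both factors in \eqref{eq:block} are nonnegative, so the proof gives $\rank_+F[Z_i,J]\leq|J|-2$ for \emph{every} $i\in J$. Theorems~\ref{th:nmf} and~\ref{th:main} therefore hold with (B2) replaced by
\begin{enumerate}
\item[(B2$_+$)] every nonempty $J\subseteq\{1,\dots,k\}$ contains an $i$ with $\rank_+F[Z_i,J]\geq|J|-1$.
\end{enumerate}
Since $\rank_+\geq\rank$, condition (B2) implies (B2$_+$).
\end{rem}

\subsubsection*{Example of a factor that satisfies (B2$_+$) but not (B2)}

Take $k=5$ and
\[
F=\begin{pmatrix}
0&1&1&0&0\\
0&0&1&1&0\\
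0&0&0&1&1\\
0&1&0&0&1\\
1&0&1&1&1\\
1&1&0&1&1\\
1&1&1&0&1\\
1&1&1&1&0
\end{pmatrix}.
\]
Condition (B1) holds by inspection. The kernel of the upper right $4\times4$ block $K$ is spanned by $(1,-1,1,-1)^T$, and rows 5 and 6 then show that $\rank F=5$. Every $F[Z_i,:]$ has rank at most~3, since $\rank K=3$ and $|Z_i|=3$ for $i\geq2$. Thus (B2) fails for every numbering of the columns, and \cite[Theorem~6]{gillis} applies to no column.

On the other hand, $K$ is the classical example of a matrix of rank 3 and nonnegative rank 4 (see \cite{cohen}). Indeed, its diagonal is positive and $K_{ab}K_{ba}=0$ for $a\neq b$, so no nonnegative rank-one summand contributes to two diagonal entries. Any three columns of $K$ are independent. Hence (B2$_+$) holds with $i=1$ whenever $1\in J$. If $1\notin J$, it holds with $i=\min J$, because
\[
F[\{2,3,5\},\{3,4,5\}],\qquad F[\{3,4\},\{4,5\}],\qquad F[\{4\},\{5\}]
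\]
all have determinant 1. So the NMF $FG^T$ is unique for every separable $G$.

\section{Convergence of the HALSX algorithm}\label{sec:algo}

We first treat the general Gauss--Seidel algorithm, and then show that HALSX is an instance of it.

\subsection{Convergence of the Gauss--Seidel algorithm}

Let $C=C_1\times\dots\times C_m$ be a product of nonempty closed convex subsets of Euclidean spaces, and let $\varphi$ be continuous on $C$. Write $x[i\leftarrow y]$ for the point $x$ with its $i$-th block replaced by $y$. A \emph{Gauss--Seidel sequence} $(x^t)$ in $C$ proceeds by sweeps
\[
x^t=u_0^t,\ u_1^t,\ \dots,\ u_m^t=x^{t+1},
\]
where $u_i^t$ is any minimizer of $\varphi$ on $\{u_{i-1}^t[i\leftarrow y]:y\in C_i\}$. The function $\varphi$ is \emph{quasi-convex in block $i$} if, on every segment of $C$ along which only that block varies, it is at most the larger of its two endpoint values. A point $\bar x\in C$ is \emph{critical} if $\langle\nabla\varphi(\bar x),x-\bar x\rangle\geq0$ for all $x\in C$.

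\begin{theo}\label{th:gs}
Let $\bar x$ be a limit point of a Gauss--Seidel sequence, and put $S_i=\{\bar x[i\leftarrow y]:y\in C_i\}$. Suppose that, for each $i\leq m-2$, the function $\varphi$ is quasi-convex in block $i$ and has at most one minimizer on $S_i$. Then $\bar x$ minimizes $\varphi$ on each of $S_1,\dots,S_m$. If $\varphi$ is differentiable at $\bar x$, then $\bar x$ is critical.
\end{theo}

This contains \cite[Theorem~4]{mei}. There $\varphi$ is continuously differentiable and, for $i\leq m-2$, strictly quasi-convex on $S_i$, which rules out two minimizers.

\begin{proof}
The value of $\varphi$ never increases during the algorithm, so by continuity it is always at least $\varphi(\bar x)$. From now on, $t\geq1$ runs along a subsequence with $x^t\to\bar x$.

Suppose that $u_{i-1}^t\to\bar x$, as is the case for $i=1$. For every $y\in C_i$,
\[
\varphi(\bar x)\leq\varphi(u_i^t)\leq\varphi(u_{i-1}^t[i\leftarrow y])\longrightarrow\varphi(\bar x[i\leftarrow y]),
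\]
so $\bar x$ minimizes $\varphi$ on $S_i$. If moreover $i\leq m-2$, put
\[
d^t=u_i^t-u_{i-1}^t,\qquad z^t=u_{i-1}^t+\frac{d^t}{1+\|d^t\|}.
\]
The sequence $(z^t)$ is bounded, and its limit points lie in $S_i$. Quasi-convexity gives $\varphi(z^t)\leq\varphi(u_{i-1}^t)\to\varphi(\bar x)$, so each limit point minimizes $\varphi$ on $S_i$ and hence equals $\bar x$. Therefore $z^t\to\bar x$, which gives $d^t\to0$ and $u_i^t\to\bar x$.

Repeating this step settles the blocks $1,\dots,m-1$. Block $m$ is the last one updated before $x^t$, so for every $y\in C_m$,
\[
\varphi(\bar x)\leq\varphi(x^t)\leq\varphi(x^t[m\leftarrow y])\longrightarrow\varphi(\bar x[m\leftarrow y]).
\]
In the differentiable case, adding the first-order conditions on $S_1,\dots,S_m$ shows that $\bar x$ is critical.
\end{proof}

\subsection{Application to HALSX}

Let $\mathcal P=\{V\geq0:\mathcal A(V)=b\}$ be the nonempty set of matrices that match given linear measurements. In the setting of \cite[Proposition~7]{mei}, the factors are
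\[
F=(\Phi_r\Theta_r)_+,\qquad G=(\Phi_c\Theta_c)_+,
\]
where $\Phi_r$ and $\Phi_c$ are fixed matrices of full row rank, and $(\cdot)_+$ is the entrywise positive part. The problem is
\begin{equation}\label{eq:halsx}
\min_{\Theta_r,\ \Theta_c,\ V\in\mathcal P}\ \bigl\|V-(\Phi_r\Theta_r)_+(\Phi_c\Theta_c)_+^T\bigr\|^2,
\end{equation}
with the Frobenius norm. For $i=1,\dots,k$, a sweep of HALSX forms $R=V-\sum_{j\neq i}f_jg_j^T$, takes as the $i$-th column of $\Theta_r$ a minimizer $\theta$ of $\|R-\Phi_r\theta g_i^T\|^2$, and sets $f_i=(\Phi_r\theta)_+$. It then updates $\Theta_c$ and $G$ in the same way, and replaces $V$ by the projection of $FG^T$ onto $\mathcal P$.

The objective in \eqref{eq:halsx} is not smooth. We call a point critical if the one-sided derivative in every feasible direction is nonnegative.

\begin{proposition}
Every limit point of HALSX at which neither factor has a zero column is critical for \eqref{eq:halsx}. In particular, this holds when both factors have rank $k$.
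\end{proposition}

\begin{proof}
If $g_i\neq0$, put $a=Rg_i/\|g_i\|^2$. Then
\begin{equation}\label{eq:square}
\|R-fg_i^T\|^2=\|g_i\|^2\,\|f-a\|^2+\text{a term independent of }f.
\end{equation}
Since $\Phi_r$ is onto, the update has $\Phi_r\theta=a$, so $f_i=a_+$ minimizes \eqref{eq:square} over $f\geq0$. If $g_i=0$, every $f$ is a minimizer. The same holds for the columns of $G$. Thus the iterates $(F,G,V)$ form a Gauss--Seidel sequence for $\varphi=\|V-FG^T\|^2$, with blocks $f_i\geq0$, $g_i\geq0$ and $V\in\mathcal P$.

Let $\bar x$ be the limit point in these variables. The function $\varphi$ is convex in each block and strictly convex in $V$. By \eqref{eq:square}, it is also strictly convex in each column when the other blocks are fixed at $\bar x$. By Theorem~\ref{th:gs}, $\bar x$ is critical for $\varphi$.

Finally, the positive part is piecewise linear. Moving $(\Theta_r,\Theta_c,V)$ by $s$ times a feasible direction therefore moves $(F,G,V)$ to a feasible point $\bar x+se$, for a fixed $e$ and all small $s\geq0$. The one-sided derivative of the objective is $\langle\nabla\varphi(\bar x),e\rangle\geq0$.
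\end{proof}

\section{Conclusion}

The identifiability theorem of Mei et al., together with the theorem of Laurberg et al.\ behind it, comes down to the count \eqref{eq:count}. The features enter only at the end, where $X$ is cancelled. The count also works with nonnegative rank, and so covers factors that are not strongly boundary close. The convergence of HALSX follows from a short compactness argument and the completion of a square.

\begin{thebibliography}{9}

\bibitem{mei}
J.~Mei, Y.~De~Castro, Y.~Goude, J.-M.~Aza\"is, and G.~H\'ebrail, ``Nonnegative matrix factorization with side information for time series recovery and prediction,'' arXiv:1709.06320, 2017.

\bibitem{laurberg}
H.~Laurberg, M.~G. Christensen, M.~D. Plumbley, L.~K. Hansen, and S.~H. Jensen, ``Theorems on positive data: On the uniqueness of NMF,'' \emph{Computational Intelligence and Neuroscience}, vol.~2008, article 764206, 2008.

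\bibitem{donoho}
D.~Donoho and V.~Stodden, ``When does non-negative matrix factorization give a correct decomposition into parts?'' in \emph{Advances in Neural Information Processing Systems}, 2003, pp.~1141--1148.

\bibitem{gillis}
N.~Gillis and R.~Rajk\'o, ``Partial identifiability for nonnegative matrix factorization,'' \emph{SIAM Journal on Matrix Analysis and Applications}, vol.~44, no.~1, pp.~27--52, 2023. Theorem numbers refer to arXiv:2206.08022.

\bibitem{grippo}
L.~Grippo and M.~Sciandrone, ``On the convergence of the block nonlinear Gauss--Seidel method under convex constraints,'' \emph{Operations Research Letters}, vol.~26, no.~3, pp.~127--136, 2000.

\bibitem{bertsekas}
D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{tseng}
P.~Tseng, ``Convergence of a block coordinate descent method for nondifferentiable minimization,'' \emph{Journal of Optimization Theory and Applications}, vol.~109, no.~3, pp.~475--494, 2001.

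\bibitem{razaviyayn}
M.~Razaviyayn, M.~Hong, and Z.-Q. Luo, ``A unified convergence analysis of block successive minimization methods for nonsmooth optimization,'' \emph{SIAM Journal on Optimization}, vol.~23, no.~2, pp.~1126--1153, 2013. Theorem numbers refer to arXiv:1209.2385.

\bibitem{cohen}
J.~E. Cohen and U.~G. Rothblum, ``Nonnegative ranks, decompositions, and factorizations of nonnegative matrices,'' \emph{Linear Algebra and its Applications}, vol.~190, pp.~149--168, 1993.

\end{thebibliography}

\end{document}
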